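# A direct construction of the degree for variational inequalities with maximal monotone and $(S_+)$ operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short construction of the Kim–Väth degree for variational inequalities with $T+S$ on a closed convex set $K$ in a reflexive space. Here $T$ is maximal monotone, and $S$ is a bounded $(S_+)$ map, given as a continuous image of an upper semicontinuous map with aspheric values. We assume that one of $K$, $D(T)$ meets the interior of the other, or that $T$ has a bounded selection on the closure of the region considered. The last condition corrects a hypothesis which is insufficient as originally printed. The degree is the fixed point index of one explicit finite-dimensional map. No renorming, Yosida approximation or Galerkin limit is needed, and the assumptions of separability and local contractibility disappear.

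*Mathematics Subject Classification.* Primary: 47H11; Secondary: 47H04, 47H05, 47J20.

*Key words and phrases.* Degree theory; variational inequality; maximal monotone operator; class $(S_+)$; fixed point index.

## 1. Introduction

Let $X$ be a real reflexive Banach space, write $\langle x,y\rangle:=y(x)$ for $x\in X$ and $y\in X^*$, and fix a nonempty closed convex set $K\subseteq X$. For a multivalued map $A$ with values in $X^*$, let $\operatorname{ineq}_M(A,K)$ consist of those $x\in M$ for which some $v\in A(x)$ satisfies
$$
x\in K,\qquad \langle \xi-x,v\rangle\ge 0\quad\text{for all }\xi\in K. \tag{1.1}
$$

For $K=X$, a degree for this problem goes back to Skrypnik [20] for maps of class $(S_+)$, and to Browder [6] for their sums with a maximal monotone map $T$. Berkovits and Miettunen [3] shortened Browder's construction. Degrees for inequalities were developed by Khidirov [12], Klimov and Demyankov [14] and, for maps with nonconvex values, Benedetti, Zecca and Obukhovskiĭ [1], [2]. Kim and Väth [13, Theorems 2.8 and 3.19] treated a constraint, a maximal monotone term and nonconvex values together. They renorm $X$, replace $T$ by its Yosida approximation, and apply the degree of [1], which in turn is a limit of finite-dimensional indices.

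Our aim is to prove their theorem without these two limits. To each pair $(x,y)$ we attach a convex set $\Delta(x,y)\subseteq K$ of points which witness that $(x,y)$ is not a solution. This set does not contain $x$. By weak compactness, finitely many witnesses serve the whole boundary, and averaging them gives a finite-dimensional map $r$ with $r(x,y)\in\Delta(x,y)$ there. The degree is the fixed point index of $x\mapsto r(x,S(x))$. Since $\Delta(x,y)$ is convex, any two choices of $r$ are joined by a linear homotopy.

The ingredients have well-known origins. Testing against finitely many points of a monotone graph, with a partition of unity, is the method of Debrunner and Flor [7]. Our weights are of the kind used by Nash [18]. Lemma 3.2 adapts the convex-analytic treatment of sums of monotone operators by Fitzpatrick [8] and Simons and Zălinescu [19]; see Borwein and Dutta [4] for related gap functions. Separating maps also occur in the degree for accretive operators of Kryszewski and Maciejewski [16]. What we contribute is the use of the sets $\Delta(x,y)$ to define the degree.

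One hypothesis of [13] needs a correction. Read literally, the third alternative in condition (2.3) of that paper admits a planar counterexample (Example 2.2). We use this alternative in the form which the proof in [13] requires. With this correction we obtain the whole theorem, also in nonseparable spaces and without local contractibility.

## 2. Main results

We fix a maximal monotone map $T\colon X\multimap X^*$ with domain $D(T)$. For open bounded $U\subseteq X$, we put $U_K:=U\cap K$, denote its closure by $\overline U_K$, and put $\partial_KU_K:=\overline U_K\setminus U_K$.

A map $H\colon[0,1]\times\overline U_K\multimap X^*$ is of *class $\mathcal S^+$* if its image is bounded and if the relations
$$
t_n\to t,\quad x_n\rightharpoonup x,\quad H(t_n,x_n)\ni y_n\rightharpoonup y,\quad \limsup_{n\to\infty}\langle x_n,y_n\rangle\le\langle x,y\rangle
$$
imply $x_n\to x$ and $y\in H(t,x)$. Maps on $\overline U_K$ are regarded as families independent of $t$.

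A nonempty compact subset of a metric space $\Gamma$ is *aspheric* if each of its neighbourhoods $O$ contains a neighbourhood $O'$ such that, for all $n\geq1$, every continuous map $S^{n-1}\to O'$ extends continuously to a map $B^n\to O$. We write $\Phi\in\mathcal J(Z,\Gamma)$ if $\Phi\colon Z\multimap\Gamma$ is upper semicontinuous with aspheric values. A map of *class $\mathcal{CJ}$* on $Z$ is a composition $\varphi\circ\Phi$ with $\Phi\in\mathcal J(Z,\Gamma)$ and continuous $\varphi\colon\Gamma\to X^*$. This includes the class $\mathcal{CK}$ of [13]. The pair $(\varphi,\Phi)$ is part of the data (see Remark 2.3), and restrictions carry the restricted pair.

We assume that at least one of the following holds:
$$
\begin{aligned}
&\text{(i)} && \operatorname{int}K\cap D(T)\ne\emptyset;\\
&\text{(ii)} && K\cap\operatorname{int}D(T)\ne\emptyset;\\
&\text{(iii)} && \text{for some }R<\infty,\text{ every }x\in\overline U_K\text{ has some }u\in T(x)\text{ with }\|u\|\le R.
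\end{aligned}\tag{2.1}
$$
This condition passes to open subsets of $U$. We call $(S,U)$ *admissible* if $U$ is open, bounded and satisfies (2.1), $S$ is of classes $\mathcal{CJ}$ and $\mathcal S^+$ on $\overline U_K$, and $\operatorname{ineq}_{\partial_KU_K}(T+S,K)=\emptyset$.

**Theorem 2.1.** *One can assign to every admissible pair $(S,U)$ an integer $\deg_K(T,S,U)$ with the following properties.*

(a) (Homotopy invariance.) *If $H$ is of classes $\mathcal{CJ}$ and $\mathcal S^+$ on $[0,1]\times\overline U_K$ and every pair $(H(t,\cdot),U)$ is admissible, then $\deg_K(T,H(t,\cdot),U)$ does not depend on $t$.*

(b) (Excision and additivity.) *If $U_1,U_2\subseteq U$ are open and disjoint, and $\operatorname{ineq}_{\overline U_K\setminus(U_1\cup U_2)}(T+S,K)=\emptyset$, then*
$$\deg_K(T,S,U)=\deg_K(T,S,U_1)+\deg_K(T,S,U_2).$$

(c) (Existence.) *If $\deg_K(T,S,U)\neq0$, then $\operatorname{ineq}_U(T+S,K)\ne\emptyset$.*

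(d) (Normalization.) *If some $x_0\in U_K$ satisfies $0\in T(x_0)$ and $\langle x-x_0,y\rangle\ge0$ for all $x\in\partial_KU_K$ and $y\in S(x)$, then $\deg_K(T,S,U)=1$.*

Remark 3.7 covers the larger class of maps in [13, Theorem 3.19]. Proposition 3.8 shows that, for separable $X$, the Yosida–Galerkin procedure leads to the same integer.

In place of (iii), condition (2.3) of [13] asks only that $\inf_{u\in T(x)}\|u\|$ be bounded on $\overline U_K\cap D(T)$. However, the proof of [13, Lemma 3.7] then applies an estimate valid on $D(T)$ at points which need not belong to $D(T)$. The following example shows that the weaker condition does not suffice. In particular, (2.1) cannot be omitted, which answers a question raised in [13].

**Example 2.2.** Let $X=\mathbb R^2$ and $K=\mathbb R\times\{0\}$, and let $U$ be the open unit disc. Let $T$ be the normal cone map of the closed unit disc centred at $(0,1)$. Then $K\cap D(T)=\{0\}$ and $T(0)=\{0\}\times(-\infty,0]$, so the weaker condition holds.

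Put $H(t,x):=(t,0)$. There are no solutions on $\partial_KU_K$, so (d) and (a) would give $\deg_K(T,H(1,\cdot),U)=1$. But every $v\in T(0)+(1,0)$ has first coordinate $1$ and therefore violates (1.1). This contradicts (c).

**Remark 2.3.** Every degree with these properties depends on $(\varphi,\Phi)$, a familiar phenomenon for such compositions (cf. [9]). Take $X=K=\mathbb C$, $T=0$, the unit disc $U$, and $\Phi(t,z):=\{z\}\times[0,2\pi t]$. Compose $\Phi$ with $(z,s)\mapsto e^{is}z$ and with $(z,s)\mapsto e^{is}|z|$. At $t=1$ the two compositions coincide. At $t=0$ they are $z$ and $|z|$. The first has degree $1$, and the second, being homotopic to the constant $1$, has degree $0$.

## 3. Construction of the degree

We use three textbook facts from functional analysis.

- A monotone map is locally bounded at interior points of its domain [21, Proposition 32.33].
- A convex function which is finite at a point and bounded above near it has a subgradient there.
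- In a reflexive space, the weak closure of a bounded set is weakly compact, and each of its points is the weak limit of a sequence from the set [17, Section 2.8].

Let $U$ be open and bounded and satisfy (2.1). We call $R\in[0,\infty]$ *suitable* if either $R=\infty$ and (i) or (ii) holds, or $R$ is a constant as in (iii). Fix a suitable $R$, with the convention $\infty\cdot0=0$. Put
$$
Q:=\operatorname{conv}\{(a,a^*,\langle a,a^*\rangle):a^*\in T(a)\}\subseteq X\times X^*\times\mathbb R .
$$
A *test* is a point $\theta=(\xi,a,a^*,c)\in K\times Q$ with $R\|\xi-a\|<\infty$. For $R=\infty$ this means $\xi=a$. The tests form a nonempty convex set, and
$$
g_\theta(x,y):=c-\langle x,a^*\rangle+\langle\xi-x,y\rangle+R\|\xi-a\|
$$
is a convex function of $\theta$. Hence the set
$$
\Delta_R(x,y):=\{\xi: g_\theta(x,y)<0\text{ for some test }\theta=(\xi,a,a^*,c)\}
$$
is a convex subset of $K$. It can only shrink when $R$ increases.

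To see the meaning of this definition, take $R=\infty$ and a test with $a^*\in T(a)$ and $c=\langle a,a^*\rangle$. Then $g_\theta(x,y)=\langle a-x,a^*+y\rangle$ is the expression in Minty's form of (1.1).

**Lemma 3.1.** *If $x\in\overline U_K$ and $y\in X^*$, then $x\notin\Delta_R(x,y)$.*

*Proof.* For $(a,a^*,c)\in Q$ and $u\in T(z)$ we have
$$
c-\langle z,a^*\rangle\ge\langle a-z,u\rangle. \tag{3.1}
$$
Indeed, this inequality is affine in $(a,a^*,c)$, and on the generators of $Q$ it expresses the monotonicity of $T$. Now write $(a,a^*,c)$ as a convex combination of generators $(z_i,u_i,\langle z_i,u_i\rangle)$, and average (3.1) over the pairs $(z_i,u_i)$ with the same weights. This gives $c-\langle a,a^*\rangle\ge\langle a,a^*\rangle-c$, that is, $c\ge\langle a,a^*\rangle$.

Let $\theta$ be a test with $\xi=x$. If $R=\infty$, then $a=x$ and $g_\theta(x,y)=c-\langle a,a^*\rangle\ge0$. If $R<\infty$, choose $u\in T(x)$ with $\|u\|\le R$. Then (3.1) gives $g_\theta(x,y)\ge\langle a-x,u\rangle+R\|x-a\|\ge0$. $\square$

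**Lemma 3.2.** *Let $x\in K$, $y\in X^*$ and $\ell:=\inf_\theta g_\theta(x,y)$. If $\ell\ge0$, then $\ell=0$, and there is $u\in T(x)$ such that $v=u+y$ satisfies (1.1).*

*Proof.* The function
$$
p(z):=\inf_{(\xi,a,a^*,c)\in K\times Q}\big(c-\langle x,a^*\rangle+\langle\xi-x,y\rangle+R\|\xi-a-z\|\big)
$$
is convex on $X$, and $p(0)=\ell$ is finite. Moreover, $p$ is bounded above near $0$:

- For $R<\infty$, insert any fixed element of $K\times Q$.
- For $x_0\in\operatorname{int}K\cap D(T)$, insert $\xi=x_0+z$, $a=x_0$, a fixed $a^*\in T(x_0)$, and $c=\langle a,a^*\rangle$.
- For $x_0\in K\cap\operatorname{int}D(T)$, insert $\xi=x_0$, $a=x_0-z$, any $a^*\in T(a)$, and $c=\langle a,a^*\rangle$. Then use the local boundedness of $T$.

Thus there is $u\in X^*$ with $p(z)\ge\ell-\langle z,u\rangle$ for all $z$. Taking $z=\xi-a$, we obtain
$$
\langle a-x,a^*-u\rangle+\langle\xi-x,u+y\rangle\ge\ell\qquad\text{whenever }a^*\in T(a),\ \xi\in K .
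$$
The choice $\xi=x$ and the maximality of $T$ yield $u\in T(x)$. So we may take $(a,a^*)=(x,u)$, which gives $\langle\xi-x,u+y\rangle\ge\ell$ for all $\xi\in K$. This implies (1.1) and, for $\xi=x$, also $\ell=0$. $\square$

A continuous map $r\colon X\times X^*\to K$ whose image lies in a finite-dimensional subspace is called an *$R$-selector for $S$ on $M$* if
$$
r(x,y)\in\Delta_R(x,y)\qquad\text{for all }x\in M,\ y\in S(x).
$$
The next lemma is the only step which uses the $(S_+)$ property.

**Lemma 3.3.** *Let $M\subseteq\overline U_K$ be closed, and let $H$ be of class $\mathcal S^+$ with $\operatorname{ineq}_M(T+H(t,\cdot),K)=\emptyset$ for all $t$. Then the maps $H(t,\cdot)$ have a common $R$-selector on $M$.*

*Proof.* Let $W$ be the weak closure of the bounded set
$$
G:=\{(t,x,y,\langle x,y\rangle):t\in[0,1],\ x\in M,\ y\in H(t,x)\}\subseteq\mathbb R\times X\times X^*\times\mathbb R .
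$$
For every test $\theta$, the function
$$
h_\theta(t,x,y,s):=g_\theta(x,y)+\langle x,y\rangle-s
$$
is affine and weakly continuous, because the terms $\langle x,y\rangle$ cancel. On $G$ it equals $g_\theta(x,y)$.

We claim that the sets $\{h_\theta<0\}$ cover $W$. Otherwise some $(t,x,y,s)\in W$ satisfies $g_\theta(x,y)\ge s-\langle x,y\rangle$ for all $\theta$. Since $K$ is weakly closed, we have $x\in K$, and Lemma 3.2 gives $s\le\langle x,y\rangle$. Choose a sequence $(t_n,x_n,y_n,\langle x_n,y_n\rangle)$ in $G$ converging weakly to $(t,x,y,s)$. As $H$ is of class $\mathcal S^+$, we get $x_n\to x\in M$ and $y\in H(t,x)$. Hence $s=\langle x,y\rangle$, and Lemma 3.2 shows that $x\in\operatorname{ineq}_M(T+H(t,\cdot),K)$, a contradiction.

By weak compactness, there are tests $\theta_1,\dots,\theta_n$ and $\delta>0$ with $\sum_i\max\{0,-h_{\theta_i}\}\ge\delta$ on $W$. Let $\xi_i$ be the first component of $\theta_i$. As functions of $(x,y)$, put
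$$
\beta_i:=\max\{0,-g_{\theta_i}\},\qquad \beta:=\sum_{i=1}^n\beta_i,\qquad r:=\xi_1+\frac{\sum_{i=1}^n\beta_i\,(\xi_i-\xi_1)}{\max\{\delta,\beta\}}. \tag{3.2}
$$
Then $r$ is continuous with values in $\operatorname{conv}\{\xi_1,\dots,\xi_n\}$. For $x\in M$ and $y\in H(t,x)$ we have $\beta\ge\delta$, so $r=\sum_i(\beta_i/\beta)\xi_i$. Every $\xi_i$ with $\beta_i>0$ lies in the convex set $\Delta_R(x,y)$, and hence so does $r(x,y)$. $\square$

It remains to recall the fixed point index of finite-dimensional maps of the form
$$
F(x)=\psi(\{x\}\times\Phi(x)),\qquad \Phi\in\mathcal J(\overline U_K,\Gamma), \tag{3.3}
$$
where $\psi\colon\overline U_K\times\Gamma\to K$ is continuous with image in a finite-dimensional subspace. This index is known [9], [10]. We include the argument in order to show that no regularity of $\overline U_K$ is needed.

We use the classical index of single-valued maps on finite-dimensional closed convex sets [11]. We also use the following theorem of Górniewicz, Granas and Kryszewski [10] (see [9, Theorems 23.8 and 23.9]), on which [13] relies as well. An *$\varepsilon$-approximation* of $\Phi$ is a continuous map whose graph lies in the $\varepsilon$-neighbourhood of the graph of $\Phi$.

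> **(A)** If $Z$ is a compact ANR and $\Phi\in\mathcal J(Z,\Gamma)$, then $\Phi$ has $\varepsilon$-approximations for all $\varepsilon>0$. For each $\eta>0$ there is $\varepsilon>0$ such that any two $\varepsilon$-approximations are homotopic through $\eta$-approximations.

**Lemma 3.4.** *For maps (3.3) without fixed points on $\partial_KU_K$ there is an integer $\operatorname{ind}_K(F,U)$ with the following properties.*

1. *It is invariant under homotopies of the form (3.3), with $[0,1]\times\overline U_K$ in place of $\overline U_K$, which have no fixed points on $\partial_KU_K$.*
2. *It is additive over two disjoint open subsets of $U$ whose union contains all fixed points.*
3. *It equals $1$ if $\psi$ is a constant belonging to $U_K$.*

*Proof.* We say "fine" for "an $\varepsilon$-approximation with sufficiently small $\varepsilon$". Let $Z'\subseteq Z$ be compact subsets of the domain of $\Phi$. The graph of $\Phi|_Z$ is compact. So if $z_n\in Z'$ and $f_n$ is a $\frac1n$-approximation on $Z$, then $(z_n,f_n(z_n))$ accumulates at a point of the graph of $\Phi|_{Z'}$. This has two consequences:

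- ($\alpha$) Fine approximations on $Z$ restrict to fine approximations on $Z'$.
- ($\beta$) If $F$ has no fixed point in $Z'$, then neither has $F_f:=\psi(\cdot,f(\cdot))$ for fine $f$.

Choose a finite-dimensional subspace $V$ containing the image of $\psi$, and put $C:=K\cap V$. The fixed points of $F$ form a compact subset of $U\cap C$. This set has a neighbourhood $N\subseteq U\cap C$ in $C$ which is a finite union of compact convex sets, and thus a compact ANR. Let $N^\circ$ be the interior of $N$ in $C$, and put
$$
\operatorname{ind}_K(F,U):=\operatorname{ind}_C(F_f,N^\circ)\qquad\text{for fine }f\text{ on }N .
$$
By (A) and ($\beta$), this number is defined and independent of $f$.

Any two choices of $(V,N)$ are contained in a third, $(V',N')$, with $N\subseteq N'^\circ$. Let $f$ be fine on $N'$. Then $f|_N$ is fine by ($\alpha$). The map $F_f$ has its values in $C$, and by ($\beta$) its fixed points lie in $N^\circ$. The reduction and excision properties of the classical index show that $(V,N)$ and $(V',N')$ give the same number.

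For 1, use one pair $(V,N)$ for all $t$, and approximate on $[0,1]\times N$. For 2, take $N=N_1\cup N_2$ with $N_i$ in the $i$-th open set. By ($\alpha$) and ($\beta$), both assertions reduce to those for the classical index. Assertion 3 is the classical normalization. $\square$

**Definition 3.5.** Let $(S,U)$ be admissible with $S=\varphi\circ\Phi$. Choose a suitable $R$ and an $R$-selector $r$ for $S$ on $\partial_KU_K$, and put
$$
\deg_K(T,S,U):=\operatorname{ind}_K\big(r(\cdot,S(\cdot)),U\big).
$$
The map on the right has the form (3.3) with $\psi(x,\gamma)=r(x,\varphi(\gamma))$.

**Proposition 3.6.** *This number is defined, and it depends neither on $R$ nor on $r$.*

*Proof.* Selectors exist by Lemma 3.3, and by Lemma 3.1 they produce no fixed points on $\partial_KU_K$. Let $R\le R'$ be suitable, with selectors $r$ and $r'$. Since $\Delta_{R'}\subseteq\Delta_R$ and $\Delta_R$ is convex, every map $(1-t)r+tr'$ is an $R$-selector. By Lemma 3.1 this homotopy has no fixed points on $\partial_KU_K$, so Lemma 3.4 applies. $\square$

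*Proof of Theorem 2.1.* (a) By Lemma 3.3, one selector $r$ on $\partial_KU_K$ serves all $H(t,\cdot)$. Apply Lemma 3.4 to the homotopy $r(x,H(t,x))$.

(b) Take $R$ suitable for $U$, and hence for $U_1$ and $U_2$. Take an $R$-selector on the closed set $M:=\overline U_K\setminus(U_1\cup U_2)$. This set contains the relative boundaries of $U_K$, $U_1\cap K$ and $U_2\cap K$, so the selector computes all three degrees. It produces no fixed points in $M$, and the additivity of the index applies.

(c) By (b), the degree on the empty set is $0$. If there are no solutions in $U$, apply (b) with $U_1=U_2=\emptyset$.

(d) Since $0\in T(x_0)$, the point $\theta_0:=(x_0,x_0,0,0)$ is a test. For $x\in\partial_KU_K$ and $y\in S(x)$ we have $g_{\theta_0}(x,y)=\langle x_0-x,y\rangle\le0$. If $r$ is a selector, the convexity of $g_\theta$ in $\theta$ gives
$$
(1-t)\,r(x,y)+tx_0\in\Delta_R(x,y)\qquad(0\le t<1).
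$$
This point differs from $x$ by Lemma 3.1. For $t=1$ it differs from $x$ because $x_0\in U_K$. So the degree is the index of the constant map $x_0$, which is $1$. $\square$

**Remark 3.7.** In [13, Theorem 3.19], the requirement $\Phi\in\mathcal J$ is replaced by the following. For every finite-dimensional subspace $V$, the restriction of $\Phi$ to $Z_V:=\overline{U_K\cap V}$ is upper semicontinuous, has nonempty compact values, and satisfies the conclusion of (A). For homotopies the same is required on $[0,1]\times Z_V$. In addition, $S$ may contain a single-valued demicontinuous summand $S_2$.

Our proof covers this class too. Lemmas 3.1–3.3 do not involve $\Phi$. In Lemma 3.4, use $Z_V$ and $U_K\cap V$ in place of $N$ and $N^\circ$. Independence of $V$ follows from ($\alpha$) and the reduction property. For additivity, restrict a fine approximation on $Z_V$ to the sets $\overline{U_i\cap K\cap V}$. When both versions of the index are defined, they agree by ($\alpha$), ($\beta$) and excision.

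To include $S_2$, use only selectors for which $x_n\to x$ and $y_n\rightharpoonup y$ imply $r(x_n,y_n)\to r(x,y)$. The maps (3.2) and their convex combinations have this property. Then $\psi(x,\gamma):=r(x,\varphi(\gamma)+S_2(x))$ is continuous, and likewise if $S_2$ depends on $t$. Thus (a)–(d) hold whenever the maps occurring in them belong to this class on the respective sets.

We close with a comparison, which is not needed for Theorem 2.1. Let $X$ be separable, let $X$ and $X^*$ be locally uniformly convex, and let $J$ be the duality map. The Yosida approximation $Y_\varepsilon:=(T^{-1}+\varepsilon J^{-1})^{-1}\colon X\to X^*$ is demicontinuous and bounded on bounded sets. Moreover, $u=Y_\varepsilon x$ satisfies $u\in T(x-\varepsilon J^{-1}u)$, and $\|u\|\le\|u'\|$ for all $u'\in T(x)$; see [5, Lemma 1.3].

Let $E_1\subseteq E_2\subseteq\cdots$ be finite-dimensional subspaces such that the union of the sets $K_m:=K\cap E_m$ is dense in $K$. Give $E_m$ an inner product, with norm $|\cdot|$. Let $\pi_mv\in E_m$ represent $v|_{E_m}$, and let $P_m$ be the metric projection of $E_m$ onto $K_m$. The degree of [13], which builds on [1], is obtained from the indices of the maps
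$$
G_{\varepsilon,m}(x):=P_m\big(x-\pi_m(Y_\varepsilon x+S(x))\big)
$$
by letting first $m\to\infty$ and then $\varepsilon\to0$.

**Proposition 3.8.** *In this setting, let $(S,U)$ be admissible. For every sufficiently small $\varepsilon>0$ there is $m_0$ such that*
$$\operatorname{ind}_{K_m}(G_{\varepsilon,m},U)=\deg_K(T,S,U)\qquad\text{for all }m\ge m_0 .$$

*Proof.* Let $r$ be the selector (3.2) on $\partial_KU_K$. For $x\in\partial_KU_K$ and $y\in S(x)$, put $u:=Y_\varepsilon x$ and $v:=u+y$. For any test, (3.1) with $z=x-\varepsilon J^{-1}u$ gives
$$
\langle a-x,u\rangle\le c-\langle x,a^*\rangle+\varepsilon\|u\|\|a^*\|-\varepsilon\|u\|^2 .
$$
Also $\langle\xi-a,u\rangle\le R\|\xi-a\|$, since $\xi=a$ or $\|u\|\le R$. Hence
$$\langle\xi-x,v\rangle\le g_\theta(x,y)+\varepsilon\|a^*\|^2/4 .$$
We average this over $\theta_1,\dots,\theta_n$ with the weights $\beta_i/\beta$. Since $\sum_i(\beta_i/\beta)g_{\theta_i}=-\sum_i\beta_i^2/\beta\le-\delta/n$, we obtain $\langle r(x,y)-x,v\rangle\le-\delta/(2n)$ for small $\varepsilon$, uniformly in $x$ and $y$.

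Fix such an $\varepsilon$. The vectors $v$ form a bounded set. So for large $m$ we can replace the $\xi_i$ in (3.2) by nearby points of $K_m$, keeping the functions $\beta_i$, and obtain a map $r'$ with $\langle r'(x,y)-x,v\rangle<0$. This strict inequality holds along the whole segment from $r$ to $r'$, where it excludes fixed points. Therefore
$$\deg_K(T,S,U)=\operatorname{ind}_{K_m}(r'(\cdot,S(\cdot)),U).$$

Now let $x$ also belong to $K_m$, and put $q:=P_m(x-\pi_mv)$. The equality $q=x$ would mean $\langle\xi-x,v\rangle\ge0$ for all $\xi\in K_m$, which fails for $\xi=r'(x,y)$. The projection inequality thus gives $\langle q-x,v\rangle\le-|q-x|^2<0$. Hence the segment from $r'(x,y)$ to $q$ also avoids $x$, and homotopy invariance finishes the proof. $\square$
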